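# WIDE CORRELATORS ON THE REAL AXIS IN TWO-DIMENSIONAL GAUSSIAN ORTHOGONAL, UNITARY AND SYMPLECTIC ORBITAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Wegner's Gaussian $N$-orbital model with nearest-neighbour hopping on the infinite square lattice, in all three symmetry classes. For any number of bulk energies at fixed distances from each other, and any mixture of advanced and retarded Green's functions, we prove that the $1/N$-expansion of local correlators holds to all orders, uniformly as the imaginary parts tend to zero at fixed large $N$. In contrast with a single random matrix, no smoothing in energy is needed. For two bulk energies at distance at least $N^{-1/100}$ we also sum over the lattice. This gives the Altshuler–Shklovskii formula, and the weak localization and antilocalization logarithms of the ac conductivity, at zero level broadening.

## 1 Introduction

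The universality of wide correlators was found by Ambjørn, Jurkiewicz and Makeenko [1] and brought to disordered systems by Brézin and Zee [2]. Itoi, Mukaida and Sakamoto [3] computed these correlators in the three Gaussian ensembles by the replica method, a standard tool in Anderson localization. They expand in $1/N$ outside the spectrum and then continue each coefficient to the real energies of interest.

For one random matrix this last step does not give the true correlator. The exact GUE two-level function has an oscillating term of order $N^{-2}$ even at wide separation, and the continued series describes it only after smoothing [2]; see also [4]. In extended disordered systems the same step is taken without smoothing, at real frequency and with several energies on both sides of the real axis [5, 6, 7]. Here we prove that this is correct for a standard model of a two-dimensional metal.

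The model is Wegner's [5]. It acts on $\ell^2(\mathbb Z^2)\otimes\mathbb C^N$. Let $P_x$ project on the site $x$, and write $A_{xy}=P_xAP_y$, $\mathrm{tr}=N^{-1}\mathrm{Tr}$, and $\langle\cdot\rangle$ for the ensemble average. Fix $0<s<1/2$ and put
$$S_{xx}=s_0=1-2s,\qquad S_{xy}=s/2\quad(|x-y|=1),\qquad S_{xy}=0\quad\text{otherwise}.$$
The Fourier transform is $\hat S(p)=1-s(2-\cos p_1-\cos p_2)$.

Let $H_U$ be the Hermitian Gaussian matrix with independent centred entries, circular complex off the diagonal, of variance $S_{xy}/N$ in the block $(x,y)$. The unitary model is $H=H_U$. The orthogonal and symplectic models are $H=(H_U+H_U^\#)/\sqrt2$, where $\#$ is the transpose or, for even $N$, the quaternion dual. We set $\kappa=1,0,-1$ in the orthogonal, unitary and symplectic case respectively. Almost surely $H$ is essentially self-adjoint on finitely supported vectors. Define
$$G(z)=(z-H)^{-1},\qquad g_x=\mathrm{tr}\,G_{xx},\qquad m(z)=\tfrac12\big(z-\sqrt{z^2-4}\big),\qquad \Theta^{ij}=(1-m_im_jS)^{-1},$$
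with $m_j=m(z_j)$ and $|m|<1$. A *loop* is a trace
$$L=\mathrm{tr}\,P_{x_1}G_1P_{x_2}G_2\cdots P_{x_n}G_n,\tag{1}$$
where each $G_i$ is one of $G(z_1),\dots,G(z_k)$. Throughout, $I\subset(-2,2)$ is a fixed compact interval and $E_j=\mathrm{Re}\,z_j$.

**Theorem 1.** *Fix $k,n,J$ and $\omega>0$. Suppose that*
$$E_j\in I,\qquad |E_i-E_j|\ge\omega\quad(i\ne j),\qquad 0<|\mathrm{Im}\,z_j|\le N^{-11},\tag{2}$$
*with arbitrary signs of $\mathrm{Im}\,z_j$. Let $F$ be a product of loops with $n$ resolvents in all and with sites $|x_i|\le N$. Then, for $N\ge N_0$,*
$$\Big|\langle F\rangle-\sum_{j<J}N^{-j}F_j(z_1,\dots,z_k)\Big|\le CN^{-J}.\tag{3}$$
*The constants $C,N_0$ depend only on $s,I,k,n,J,\omega$. The coefficients $F_j$ do not depend on $N$. They are the finite sums of lattice graphs with propagators $\Theta^{ij}$ generated in section 3.*

There is no lower bound on $|\mathrm{Im}\,z_j|$. By Stieltjes inversion, the $k$-level measure $\langle\prod_j\mathrm{tr}\,P_{x_j}\delta(E_j-H)\rangle$ therefore has a bounded density in the wide region. Almost everywhere this density is the $k$-fold discontinuity of the series, up to $O(N^{-J})$. For a single site, $\Theta^{ij}$ reduces to the propagator $1/(1-X_{ij})$ of [3].

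For two levels we can also sum over the lattice and let the separation shrink. Let $\dot X=i[H,x_1]$ be the velocity in the first direction, and define the current correlation measure $M$ by
$$\int f(E)f'(E')\,M(dE,dE')=\langle\mathrm{Tr}\,P_0\dot Xf(H)\dot Xf'(H)\rangle$$
for test functions $f,f'$. Where $M$ has a density, the Kubo conductivity at zero temperature is [8]
$$\sigma_{\rm ac}(\omega)=\frac\pi\omega\int_{E_F-\omega}^{E_F}M(E+\omega,E)\,dE .$$

**Theorem 2.** *Let $N\ge N_0(s,I)$, and let $E_1,E_2\in I$ satisfy $|E_1-E_2|\ge N^{-1/100}$.*

*(a) At $z_j=E_j\pm i0$, with any signs, the following boundary value exists and satisfies*
$$\sum_x\langle g_0(z_1)g_x(z_2)\rangle_c=-\frac{1+\kappa^2}{N^2}\frac{\partial^2}{\partial z_1\partial z_2}\int\frac{d^2p}{(2\pi)^2}\log\big(1-m_1m_2\hat S(p)\big)+O(N^{-5/2}).$$

*(b) The measure $M$ has a continuous density on this set of energies. If $E_F\pm\omega\in I$ and $\omega\ge N^{-1/100}$, then, with $\rho(E)=\sqrt{4-E^2}/2\pi$,*
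$$\sigma_{\rm ac}(\omega)=\frac{\pi Ns}{\omega}\int_{E_F-\omega}^{E_F}\rho(E)\rho(E+\omega)\,dE-\frac{\kappa}{4\pi^2}\log\frac1\omega+O(1).$$
*Both errors are uniform in $N$ and the energies.*

Part (a) is the formula of Altshuler and Shklovskii [7]. The logarithm in (b) was predicted by Gor'kov, Larkin and Khmelnitskii, and its reversed sign in the symplectic class by Hikami, Larkin and Nagaoka [6].

Let us recall the closest rigorous results. Khorunzhy and Pastur [9] found the limit $N\to\infty$ off the real axis, and Erdős and Knowles [10] proved smoothed Altshuler–Shklovskii formulas. The flow method of Yau and Yin [11] reaches polynomial scales in two dimensions [12], and recently exponential scales [13]. In these works the resolution or the volume is tied to $N$. On the real axis in infinite volume, the density of states of unitary models was controlled in [14]. Higher correlators were treated for the Anderson model at strong disorder [15].

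The main difficulty is to push several energies off the real axis in different directions. A complex shift of the Gaussian variables, as in [16], moves them all the same way, and a complex dilation allows only one change of sign. We use a nonlinear deformation of the diagonal blocks, whose effect at each energy is computed by free probability. Rare resonances are controlled by an estimate on the joint distribution of Green's functions at distinct energies.

Section 2 gives bounds off the real axis, and section 3 derives the expansion there. We prove Theorem 1 in section 4 and Theorem 2 in section 5.

## 2 Green's functions off the real axis

### 2.1 Definitions

An event has *overwhelming probability* if it fails with probability $O(N^{-D})$ for every $D$. We write $X\prec Y$ if, for every $\delta>0$, $|X|\le N^\delta Y$ with overwhelming probability. A quantity is *negligible* if it is $\prec N^{-D}$ for every $D$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. The Gaussian rules are
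$$\langle\mathrm{Tr}HA\ \mathrm{Tr}HB\rangle=\sum_{x,y}S_{xy}\,\mathrm{tr}\,A_{xy}(B+\kappa^2B^\#),$$
$$\mathcal S[A]:=\langle HAH\rangle=\sum_{x,y}S_{xy}\Big(P_x\,\mathrm{tr}A_{yy}+\frac\kappa NP_xA^\#P_y\Big),\tag{4}$$
and $G^\#=G$ when $\kappa\neq0$.

**Proposition 3.** *Fix $A$. Let $z=E\pm i\eta$ with $E\in I$ and $N^{-A}\le\eta\le N^{-1}$. For the model on a torus of side between $N\eta^{-1/2}$ and $N^A$,*
$$\|G_{xy}\|\prec1,\qquad g_x-m\prec N^{-1},\qquad\|G_{xy}\|_2^2\prec N\exp\big(-c\,|x-y|^{1/2}\eta^{1/4}\big).$$

The unitary case is essentially in [12]. The flow, the tail profile and the cancellation in section 2.4 follow the ideas of [11, 12]. We close the equations by an operator norm bound, which treats the three classes together.

The last bound implies locality. Let $B$ be a square of side $R\ge N^\delta\eta^{-1/2}$, let $B^*$ be the concentric square of side $3R$, and let $G^{B^*}$ be the resolvent of $H$ restricted to $B^*$. Restricting $(z-H)G1_B=1_B$ to $B^*$ shows that
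$$(G-G^{B^*})1_B\quad\text{and}\quad(1-1_{B^*})HG^{B^*}1_B\quad\text{are negligible}.\tag{5}$$
The second operator has the same law on $\mathbb Z^2$, and the first is $G$ times the second. Hence (5), for polynomial $R$, and the first two bounds of Proposition 3 also hold on $\mathbb Z^2$.

To prove the proposition, take $\mathrm{Im}\,z>0$. Let $H_t$ be the Brownian motion with $H_1$ distributed as $H$. Put $u=m/|m|$, $z_t=\bar u+tu$ and $G=(z_t-H_t)^{-1}$. At $t_*=|m|^2$ the matrix $\sqrt{t_*}\,G$ has the law of $G(z)$. We have $\mathrm{Im}\,z_t=(1-t)|\mathrm{Im}\,u|$, $1-t_*\asymp\eta$, and
$$dG=G\,dH\,G+G\Gamma G\,dt,\qquad\Gamma=\mathcal S[G]-u.\tag{6}$$

Define $L^\pm_{xy}=\mathrm{tr}\,P_xGP_yG'$, where $G'=G$ for $+$ and $G'=G^*$ for $-$. Let $K^\pm=\xi(1-t\xi S)^{-1}$, with $\xi=u^2$ and $\xi=1$ respectively, and put $\Delta^\pm=L^\pm-K^\pm$. For $1-t\ge\ell^{-2}\ge1-t_*$,
$$|K^+(x)|\le Ce^{-c|x|},\qquad 0\le K^-(x)\le C\log N\,e^{-c|x|/\ell},$$
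$$\sum_xK^-(x)^2\le C\ell^2,\qquad\sum_x|K^-(x+e)-K^-(x)|^2\le C|e|^2\log N.\tag{7}$$
The first bound follows from $|1-tu^2\hat S|\ge c$. The second follows by summing and periodizing the Gaussian bound for $S^n$. The last two follow from Plancherel's formula.

Write $1-t_*=\Lambda^{-j_*}$ with $N^{1/400}\le\Lambda\le N^{1/200}$ and $j_*$ a bounded integer. Set
$$t_j=1-\Lambda^{-j},\qquad \ell_j=\Lambda^{j/2},\qquad\mathcal T_j(x)=\exp\big(-\sqrt{|x|/\ell_j}\big).$$
We show by induction that, at time $t_j$,
$$\|G_{xy}\|\prec1,\qquad g_x-u\prec N^{-1},\qquad\Delta^\pm_{xy}\prec N^{-1/5}\mathcal T_j(x-y).\tag{8}$$
This is trivial for $j=0$ and gives the proposition for $j=j_*$.

Assume (8), and write $\ell=\ell_{j+1}$, $\mathcal T=\mathcal T_{j+1}$. The next time interval has length at most $\ell_j^{-2}=\Lambda\ell^{-2}$. Stop the process in this interval when one of
$$\|G_{xy}\|<\Lambda,\qquad|g_x-u|<\Lambda/N,\qquad|\Delta_{xy}^\pm|<N^{-1/7}\mathcal T(x-y)\tag{9}$$
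first fails. Until then $\|\Gamma\|\le2\Lambda/N$, $L^-_{xy}\le C\log N$, and
$$\|G_{xy}\|_2^2\le N\Lambda\,\mathcal T(x-y),\qquad\|G_{xy}\|^2\le\Lambda\|G_{xy}\|_2\le\Lambda^{3/2}N^{1/2}\,\mathcal T(x-y)^{1/2}.\tag{10}$$

### 2.2 One-point function

Let $\mathsf n\le\Lambda$ be the maximum of all $\|G_{xy}\|$ up to the stopping time. The Ward identity gives
$$\|P_xG\|^2\le C\mathsf n/(1-t),\qquad\|P_xG\|_2^2\le CN/(1-t),$$
and the same for $GP_x$. The martingale part $\mathcal N$ of $G_{xy}$ satisfies
$$d\mathcal N\,d\mathcal N^*=P_xG\,\mathcal S[GP_yG^*]\,G^*P_x\,dt,\qquad\|\mathcal S[GP_yG^*]\|\le C\log N .$$
Thus both matrix quadratic variations of $\mathcal N$ have norm at most $C\mathsf n\log^2N$.

We use the matrix Freedman inequality [17] in continuous time: the probability that $\|\mathcal N\|$ reaches $a$ while both variations are at most $v$ is at most $2Ne^{-a^2/2v}$. It holds because $\mathrm{Tr}\exp(\theta Y-\theta^2[Y]/2)$ is a supermartingale for the Hermitian dilation $Y$ of $\mathcal N$. The drift in (6) contributes $O(\Lambda^2N^{-1}\log N)$. Using dyadic values of $v$, we obtain $\mathsf n\prec1+\sqrt{\mathsf n}$, and hence $\mathsf n\prec1$.

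The drift of $g_x$ is therefore
$$(L^+S(g-u))_x+O_\prec\big(N^{-1}(1-t)^{-1}\big).$$
Its quadratic variation grows at rate at most $C\mathsf n^2N^{-2}/(1-t)$. Moreover $\sum_y|L^+_{xy}|\le C+CN^{-1/7}\ell^2$, whose time integral is bounded. Gronwall's inequality gives $g_x-u\prec N^{-1}$ up to the stopping time.

### 2.3 Two-point function

We drop the sign $\pm$. Itô's formula and $\dot K=KSK$ give
$$d\Delta=(KS\Delta+\Delta SK)\,dt+dZ,\qquad dZ=(\Delta S\Delta+\mathcal E)\,dt+d\mathcal N',$$
where, with $\Gamma'=\Gamma$ or $\Gamma^*$,
$$\mathcal E_{xy}=\mathrm{tr}\,P_xG\Gamma GP_yG'+\mathrm{tr}\,P_xGP_yG'\Gamma'G'+\frac\kappa N\sum_{v,w}S_{vw}\,\mathrm{tr}\,G_{xv}G'_{vy}G_{yw}G'_{wx},$$
$$d\mathcal N'_{xy}=\mathrm{tr}\,dH\,(GP_yG'P_xG+G'P_xGP_yG').$$

For $a\le b$ we have $\sqrt{a+b}\le\sqrt b+(\sqrt2-1)\sqrt a$, and $\sqrt2-1<1/2$. Consequently, for each $q>0$,
$$\mathcal T^q*\mathcal T^q\le C_q\ell^2\mathcal T^q,\qquad\sum_{v:\,|v-x|\le|v-y|}\mathcal T(x-v)^{1/2}\,\mathcal T(v-y)\le C\ell^2\,\mathcal T(x-y).\tag{11}$$

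In the first two terms of $\mathcal E$, bound each resolvent block by its Hilbert–Schmidt norm. The third term and the quadratic variation of $\mathcal N'$ are sums over equal or adjacent sites $v,w$. There, use the operator norm for the blocks joining $v,w$ to the nearer of $x,y$, and the Hilbert–Schmidt norm for the others. By (10) and (11),
$$|\mathcal E_{xy}|\le C\Lambda^{5/2}N^{-1/2}\ell^2\,\mathcal T(x-y),\qquad\frac{d[\mathcal N'_{xy}]}{dt}\le C\Lambda^{7/2}N^{-1/2}\ell^2\,\mathcal T(x-y)^2 .$$
Also $|\Delta S\Delta|\le CN^{-2/7}\ell^2\mathcal T$ entrywise. With $Z_{t_j}=0$, it follows that $Z\prec\Lambda^3N^{-1/4}\mathcal T$, uniformly in time.

The propagator of the linear part is $U_{r,t}=1+(t-r)SK_t$, so that
$$\Delta_t=U_{t_j,t}\Delta_{t_j}U_{t_j,t}+Z_t+\int_{t_j}^tU_{r,t}(SK_rZ_r+Z_rSK_r)U_{r,t}\,dr .$$
In the norm $\max|X_{xy}|/\mathcal T(x-y)^q$, multiplication by $U$ costs at most $\Lambda^2$, and multiplication by $SK$ at most $\Lambda\ell^2$. Since $\mathcal T_j\le\mathcal T^q$ for every fixed $q$ and large $N$,
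$$\Delta_t=U\Delta_{t_j}U+O_\prec(\Lambda^9N^{-1/4}\mathcal T),\qquad U\Delta_{t_j}U\prec\Lambda^4N^{-1/5}\mathcal T^q.\tag{12}$$
All three bounds in (9) have now been improved. With overwhelming probability the process therefore reaches $t_{j+1}$.

### 2.4 Closing the induction

It remains to prove, for $U=U_{t_j,t_{j+1}}$ and $\Delta=\Delta_{t_j}$, that
$$(U\Delta U)_{xy}\prec N^{-1/5}.\tag{13}$$
Indeed, interpolation with (12) then gives the bound $N^{-1/5}\Lambda^{4/q}\mathcal T$ for every $q$. Since $\Lambda^9N^{-1/4}\le N^{-1/5}$, this yields (8) at $t_{j+1}$.

For the sign $+$, (13) follows from (7). For the sign $-$, (7) also bounds the terms with at most one factor $U-1$. Put $f_v=(SK)_{xv}$ and $h_w=(SK)_{wy}$, with $K$ taken at time $t_{j+1}$. We need $\sum f_v\Delta_{vw}h_w\prec N^{-1/5}\ell_j^4$.

The Ward identity and (8) give $\sum_w\Delta_{vw}\prec\ell_j^2/N$. Hence $\sum f_v\Delta_{vw}h_v\prec\Lambda\ell_j^4/N$, and we are left with
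$$\Sigma=\sum_{v,w}f_v\Delta_{vw}(h_w-h_v).$$
By reflection invariance $\langle\Delta_{vw}\rangle$ is symmetric. Thus (7) gives
$$\langle\Sigma\rangle=-\tfrac12\sum_{v,w}\langle\Delta_{vw}\rangle(f_v-f_w)(h_v-h_w)\prec N^{-1/5}\sum_e|e|^2\mathcal T_j(e)\le CN^{-1/5}\ell_j^4 .$$

For the fluctuation, tile the torus by rectangles $B$ with sides comparable to $R=N^\delta\ell_j$. For $v\in B$, keep only $w\in B^*$ and compute $\Delta_{vw}$ from $G^{B^*}$. Replace the result by zero if its modulus exceeds $N^{\delta-1/5}$. By (8) and the argument for (5), this changes $\Sigma$ and its mean negligibly.

Now $\Sigma=\sum_B\Sigma_B$, and the terms fall into boundedly many families of independent variables. The Schwarz inequality and (7) give
$$\sum_B\sup|\Sigma_B|^2\le CN^{2\delta-2/5}(\log N)^2R^4\sum_v\sum_{|e|\le CR}|h_{v+e}-h_v|^2\le CN^{2\delta-2/5}R^8\log^3N .$$
Hoeffding's inequality yields $\Sigma-\langle\Sigma\rangle\prec N^{5\delta-1/5}\ell_j^4$. As $\delta$ is arbitrary, (13) and Proposition 3 follow. ∎

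## 3 The $1/N$-expansion

We return to $\mathbb Z^2$. For the loop (1), put $A_i=G_1P_{x_2}\cdots G_i$ and $B_i=G_iP_{x_{i+1}}\cdots G_n$. In this section $z_i,m_i$ refer to $G_i$. Let $F$ be a product of other loops. From $z_1G_1=1+HG_1$ and (4),
$$\begin{aligned}z_1\langle LF\rangle={}&\delta_{x_1x_2}\langle L'F\rangle+\sum_vS_{x_1v}\sum_{i=1}^n\Big\langle\Big(\mathrm{tr}P_vA_i\ \mathrm{tr}P_{x_1}B_i+\frac\kappa N\mathrm{tr}P_{x_1}A_i^\#P_vB_i\Big)F\Big\rangle\\&+\frac1{N^2}\sum_vS_{x_1v}\sum_Y\big\langle\mathrm{tr}\big[P_vA_nP_{x_1}(Y+\kappa^2Y^\#)\big]F_Y\big\rangle .\end{aligned}\tag{14}$$
Here $L'$ is $L$ without $P_{x_1}G_1$; for $n=1$ the first term is $\langle F\rangle$. The chain $Y$ is obtained by cutting a loop of $F$ at one resolvent, which then stands at both ends. The product of the remaining loops is $F_Y$.

Write every loop of length one as $m+(g-m)$. Move to the left the terms with $i=1$ and $i=n$ that carry the factor $m$. The operator $m_1^{-1}-m_nS$ then acts on the variable $x_1$, and its inverse is $m_1\Theta^{1n}$. For $n=1$ the constants cancel and the same operator acts on $g-m$. Iterating the resulting equation generates the graphs of Theorem 1.

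To estimate the iteration, normalize the loops as $\hat L=N^{1-n/2}L$ for $n\ge2$ and $\hat g=N^{1/2}(g-m)$. Inspection of (14) shows that there are two kinds of steps.

* A loop of length two is removed, and no power of $N$ appears.
* The total number of resolvents changes by $\pm1$, and a factor $N^{-1/2}$ appears.

Suppose that the spectral parameters are as in Proposition 3. Suppose also that those in opposite half-planes have real parts differing by at least $\omega\in[N^{-1/100},1]$. Every normalized loop is $\prec1$. Since $|1-m_im_j\hat S|\ge c\omega$, a shift of the Fourier contour gives
$$\sum_x|\Theta^{ij}_x|e^{c\omega|x|}\le C\lambda,\qquad\lambda=\omega^{-3}.$$
A branch that starts with $n$ resolvents and has $j$ steps of the second kind has at most $(n+3j)/2$ steps in all. Stop every branch when $j=J$. For a product $\hat F$ of normalized loops we get
$$\langle\hat F\rangle=\sum_{\substack{j<J\\ j\equiv n\ (2)}}N^{-j/2}\hat F_j+O_\prec\big(\lambda^{n/2}(\lambda^3/N)^{J/2}\big),\qquad|\hat F_j|\le C\lambda^{(n+3j)/2}.\tag{15}$$
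When the normalization is undone, only nonnegative integer powers of $1/N$ occur, by (14). Taking $J$ large proves (3) whenever $|\mathrm{Im}\,z_j|\ge N^{-A}$ for some fixed $A$.

We shall also need spatial decay for
$$T_x=\langle\mathrm{tr}\,G_{0x}(z_1)G_{x0}(z_2)\rangle,\qquad C_x=\langle g_0(z_1)g_x(z_2)\rangle_c .$$
Regard the sites of a loop as joined. Each step keeps joined sites connected through loops and lines $S,\Theta$. Hence the coefficients of $T_x$ obey the bound in (15) with an extra factor $e^{-c\omega|x|}$.

The same holds for $NC_x$. To see this, expand the descendants of the first loop first. The branches in which they disappear without meeting the second loop add up to the disconnected part, up to the remainder. All other branches are connected.

## 4 The $k$-point function on the real axis

Assume (2) and put $\sigma_j=\mathrm{sign}\,\mathrm{Im}\,z_j$. An *orbital* is a basis vector, or a Kramers pair of them in the symplectic case. Let $\Phi(z)$ be the average of a monomial of degree $n$ in entries of the $G(z_j)$. The entries involve a set $\mathcal A$ of at most $2n$ orbitals, at sites $|x|\le N$.

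**Proposition 4.** *There is $C$ such that, for every $D$ and $N\ge N_0(D)$,*
$$|\Phi(z)-\Phi(z')|\le N^C|z-z'|+N^{-D}$$
*whenever $z,z'$ satisfy (2) with the same real parts and the same signs.*

Theorem 1 follows at once. A product of loops is a combination of at most $N^n$ monomials. Choose $|\mathrm{Im}\,z'_j|=\max(|\mathrm{Im}\,z_j|,N^{-A})$ with $A$ large, and apply section 3 at $z'$. The coefficients $F_j$ are Lipschitz up to the real axis.

### 4.1 Joint distribution at distinct energies

The Carbery–Wright inequality [18] says that a polynomial $Q$ of degree $d$ in independent standard Gaussian variables satisfies
$$\mathbb P\big(|Q|\le\delta\langle|Q|^2\rangle^{1/2}\big)\le Cd\,\delta^{1/d}.$$
If there are $O(N)$ variables, the Hermite expansion gives $|Q(\zeta)|\le N^C\langle|Q|^2\rangle^{1/2}$ at every complex point with $|\zeta|\le N$. Hence
$$\langle|Q|^{-a}\rangle\le N^C|Q(\zeta)|^{-a},\qquad0<a\le1/(2d).\tag{16}$$
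By iteration, (16) also holds when the variables form a bounded number of groups and $Q$ has degree at most $d$ in each group. Only $C$ depends on the number of groups; the exponent $a$ does not.

First we prove a fractional moment bound, of the type introduced in [19]:
$$\big\langle|\text{a minor of }G\text{ of bounded order}|^{1/8}\big\rangle\le N^C.\tag{17}$$
Compress $G$ to the orbitals concerned. The compression is $\mathsf G=(Y-v)^{-1}$, where $v$ is the diagonal of $H$ there, $Y$ is independent of $v$, and $\sigma\,\mathrm{Im}\,Y\ge0$. Every minor is bounded by
$$\det(1+\mathsf G^*\mathsf G)^{1/2}\le|\det(1+i\sigma\mathsf G)|\le(1+\|v\|)^C\,\frac{|\det(Y+i\sigma)|}{|\det(Y-v)|}.$$
Apply (16) to the denominator, with $d=2$ and the point $v=-i\sigma$. The Schwarz inequality gives (17). The proof is unchanged if some orbitals have been deleted from $H$.

Let $X_j$ be the inverse of the compression of $G(z_j)$ to $\mathcal A$. By the Schur complement formula,
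$$X_j=z_j-H_{\mathcal A}-\mathbf h^*G^{(\mathcal A)}(z_j)\mathbf h,$$
where $\mathbf h$ couples $\mathcal A$ to the rest and the superscript denotes deletion. Thus $\sigma_j\mathrm{Im}X_j>0$ and $\langle\|X_j\|^{1/8}\rangle\le N^C$.

**Lemma 5.** *For every $D$ there is $C$ such that, for large $N$ and all complex matrices $t_1,\dots,t_k$ with $\nu:=\max_j|\mathrm{Re}\,\mathrm{Tr}\,t_j|\ge1$,*
$$\Big|\Big\langle\exp\Big(i\,\mathrm{Re}\sum_j\mathrm{Tr}\,t_jX_j\Big)\Big\rangle\Big|\le N^C\nu^{-D}.$$

*Proof.* There is an orbital $\alpha\in\mathcal A$ such that the numbers $\tau_j=\mathrm{Tr}(t_j)_{\alpha\alpha}$ satisfy $|\mathrm{Re}\,\tau_{j_0}|\ge c\nu$ for some $j_0$. Add the conjugate pairs $(\bar z_j,\bar\tau_j)$ to obtain a list $(z_l,\tau_l)$, $l\le2k$. Choose a set $\mathcal O$ of $q$ orbitals outside $\mathcal A$, on the site of $\alpha$. Let $Y_l^{-1}$ be the compression of $G^{(\mathcal A)}(z_l)$ to $\mathcal O$.

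Integrate over the entries $h$ joining $\alpha$ to $\mathcal O$. The phase is real and quadratic in $h$, with quadratic part $-\frac12h^*(\sum_l\tau_lY_l^{-1})h$. In the symplectic case $h$ is the first column of the pair, and we use that a self-dual $2\times2$ matrix is scalar. A real linear term can only reduce the modulus of the Gaussian integral. So the average is bounded by
$$\langle|\mathcal D|^{-1/2}\rangle,\qquad\mathcal D=\det\Big(1+\frac{ic}N\sum_l\tau_lY_l^{-1}\Big),\qquad|\mathcal D|\ge1 .$$

Now $Y_l=z_l-H_{\mathcal O}-h'^*G^{(\mathcal A\cup\mathcal O)}(z_l)h'$, where $h'$ couples $\mathcal O$ to the remaining orbitals. The block determinant
$$Q=\mathcal D\prod_l\det Y_l=\det\big(\delta_{ll'}Y_l+ic\tau_l/N\big)_{l,l'}$$
is a polynomial in $H_{\mathcal O}$ and $h'$. Group these variables by the orbital of $\mathcal O$ to which they are attached, assigning each shared entry to one of its two orbitals. The degree in each group is at most $8k$.

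At the point $h'=0$, $H_{\mathcal O}=v$, with a complex number $v$,
$$Q=\Big[\Big(1+\frac{ic}N\sum_l\frac{\tau_l}{z_l-v}\Big)\prod_l(z_l-v)\Big]^{\dim\mathcal O}.$$
The integral of the first factor around $|v-E_{j_0}|=\omega/2$ is proportional to $\mathrm{Re}\,\tau_{j_0}/N$. At some point of this circle the square bracket therefore has modulus at least $c\nu/N$.

By the Cauchy–Binet formula and (17), $\langle|\det Y_l|^{1/8}\rangle\le N^{C(q)}$. Take $a=1/(32k)$. Hölder's inequality and (16) give
$$\langle|\mathcal D|^{-1/2}\rangle\le\Big\langle|Q|^{-a}\prod_l|\det Y_l|^a\Big\rangle\le N^{C(q)}\nu^{-aq}.$$
Since $a$ does not depend on $q$, we may take $q\ge D/a$. ∎

### 4.2 Weak absorption

Let $\Psi_\epsilon(X)$ be our monomial evaluated on the matrices $(X_j+i\sigma_j\epsilon)^{-1}$. It is bounded by $\epsilon^{-n}$. We claim that
$$|\Phi-\langle\Psi_\epsilon\rangle|\le N^C\epsilon^{1/2},\qquad0<\epsilon\le1.\tag{18}$$

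Let $\varphi$ be a Schwartz function on $\mathbb R^k$ whose Fourier transform has compact support and equals $1$ on $[-1,1]^k$. With $\nu=\epsilon^{-1/(2n+2)}$, define
$$\Psi^\nu(X)=\int\Psi(X_1+r_1,\dots,X_k+r_k)\,\nu^k\varphi(\nu r)\,dr .$$
Shifting each $r_j$ by $i\sigma_j/\nu$ gives
$$|\Psi_\epsilon^\nu-\Psi_{\epsilon/2}^\nu|\le C\epsilon\nu^{n+1}=C\epsilon^{1/2}.$$

To compare $\Psi_\epsilon$ with $\Psi_\epsilon^\nu$, multiply $\Psi_\epsilon$ by a smooth cutoff. Take it equal to $1$ on the set
$$\{\sigma_j\mathrm{Im}X_j\ge0,\ \|X_j\|\le2\epsilon^{-8(n+1)}\ \text{for all }j\}$$
and supported within distance $\epsilon/4$ of this set. By the moment bound on $X_j$ and the decay of $\varphi$, both averages change by at most $N^C\epsilon$.

The truncated function lives on a real space of bounded dimension. Its derivatives and the volume of its support are bounded by powers of $1/\epsilon$. Its Fourier transform thus has $L^1$ norm at most $C\epsilon^{-C_1}$, with $C_1=C_1(k,n)$. The difference between this function and its smoothed version contains only frequencies with $\max_j|\mathrm{Re}\,\mathrm{Tr}\,t_j|\ge\nu$. Lemma 5, with $D$ large, now gives
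$$|\langle\Psi_\epsilon-\Psi^\nu_\epsilon\rangle|\le N^C\epsilon .$$
The same holds for $\Psi_{\epsilon/2}$. Therefore $|\langle\Psi_\epsilon-\Psi_{\epsilon/2}\rangle|\le N^C\epsilon^{1/2}$, and a dyadic sum proves (18).

Next we add a much weaker absorption in a large disc. Let
$$\Omega=\{|x|\le N^7\log^2N+1\},\qquad W=\epsilon P_{\mathcal A}+\epsilon'1_\Omega,\qquad\tilde G_j=(z_j+i\sigma_jW-H)^{-1}.$$
Let $\Psi(H)$ be the monomial evaluated on the $\tilde G_j$. For $\epsilon'=0$ it equals $\Psi_\epsilon$.

Taking imaginary parts gives $\|P_{\mathcal A}\tilde G_jP_{\mathcal A}\|\le1/\epsilon$ and $\|1_\Omega\tilde G_jP_{\mathcal A}\|^2\le1/(\epsilon\epsilon')$. By the resolvent identity, switching on $\epsilon'$ changes $P_{\mathcal A}\tilde G_jP_{\mathcal A}$ by at most $2(\epsilon'/\epsilon)^{1/2}\|P_{\mathcal A}G(z_j)1_\Omega\|$. Hence (17) and (18) give
$$|\Phi-\langle\Psi\rangle|\le N^C\big(\epsilon^{1/2}+\epsilon^{-n}\epsilon'^{1/16}\big).\tag{19}$$
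Given $D$, choose first $\epsilon\le N^{-11}$ and then $\epsilon'\le\epsilon$, both powers of $N$, so that this is at most $N^{-D-1}$.

### 4.3 A deformation with a prescribed sign at each energy

Let $U_l(2\cos\theta)=\sin(l+1)\theta/\sin\theta$. Choose the real polynomial $\phi=\sum_{l<k}\phi_lU_l$ with $\phi(E_j)=\sigma_j$ for all $j$. Define
$$p(v)=\sum_{l<k}\phi_l\,s_0^{-l/2}\,U_l(v/\sqrt{s_0}),\qquad V_0=\bigoplus_xp(H_{xx}).$$

**Lemma 6.** *For each $\delta>0$ there is $C_\delta$ such that, on a torus of side $N^8$, with overwhelming probability,*
$$|(\psi,(V_0-\sigma_j)\psi)|\le\delta\|\psi\|^2+C_\delta\|(H-E_j)\psi\|^2\quad\text{for all }\psi\text{ and }j.\tag{20}$$

*Proof.* We use strong convergence, due to Haagerup and Thorbjørnsen for complex Gaussian matrices and to Schultz for real and quaternion ones [20]. It states that the norm of a fixed polynomial, with matrix coefficients, in finitely many independent such matrices converges almost surely to the norm of the same polynomial in free semicircular and circular elements. In particular, the extreme eigenvalues of a self-adjoint polynomial converge.

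In the limit $H_{xy}$ becomes $\sqrt{S_{xy}}\,(l_{xy}+l_{yx}^*)$. Here the $l_e$ are free creation operators indexed by oriented edges and loops, so that $l_e^*l_f=\delta_{ef}$. With matrix units $e_{xy}$, put
$$\mathsf a=\sum_{x,y}\sqrt{S_{xy}}\,e_{xy}\otimes l_{xy},\qquad\mathsf a_0=\sum_xe_{xx}\otimes l_{xx}.$$
Then $H$ becomes $\mathsf H=\mathsf a+\mathsf a^*$, its block diagonal becomes $\sqrt{s_0}(\mathsf a_0+\mathsf a_0^*)$, and
$$\mathsf a^*\mathsf a=\mathsf a_0^*\mathsf a_0=1,\qquad\mathsf a^*\mathsf a_0=\sqrt{s_0}.$$

Every isometry satisfies $U_l(\mathsf a+\mathsf a^*)=\sum_{i=0}^l\mathsf a^i\mathsf a^{*(l-i)}$. Also, for $l<k$,
$$\mathsf a^{*k}\,\mathsf a_0^i\mathsf a_0^{*(l-i)}\,\mathsf a^k=s_0^{l/2}\,\mathsf a^{*k}\,\mathsf a^i\mathsf a^{*(l-i)}\,\mathsf a^k .$$
Hence the limit $\mathsf V_0$ of $V_0$ obeys $\mathsf a^{*k}(\mathsf V_0-\phi(\mathsf H))\mathsf a^k=0$.

In the Wold decomposition of $\mathsf a$, the operator $1-\mathsf a^k\mathsf a^{*k}$ projects on the first $k$ levels of a unilateral shift. If $\Pi$ is the spectral projection of $\mathsf H$ on $[E_j-\theta,E_j+\theta]$, it follows that
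$$\|(1-\mathsf a^k\mathsf a^{*k})\Pi\|^2\le\int_{E_j-\theta}^{E_j+\theta}\sum_{l<k}U_l(E)^2\rho(E)\,dE\le C\theta .$$
Thus $\|\Pi(\mathsf V_0-\sigma_j)\Pi\|\le C\theta^{1/2}$. Together with $\|(1-\Pi)\psi\|\le\theta^{-1}\|(\mathsf H-E_j)\psi\|$, this proves (20) in the limit, with $\delta/3$ in place of $\delta$.

For vectors supported in a square of fixed side $\ell_0$, (20) concerns the extreme eigenvalues of fixed polynomials. It therefore holds at large $N$ with $2\delta/3$. The probability is overwhelming by Gaussian concentration, since these eigenvalues are $CN^{-1/2}$-Lipschitz in the standardized entries where the blocks have norm at most $3$. Compactness gives uniformity in the energies.

Finally, let $\vartheta_y$ be the translates of a tent function of width $\ell_0$, normalized by $\sum_y\vartheta_y^2=1$. They commute with $V_0$, and
$$\sum_y\|(H-E_j)\vartheta_y\psi\|^2\le2\|(H-E_j)\psi\|^2+C\ell_0^{-2}\|\psi\|^2 .$$
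Sum the local inequalities and take $\ell_0$ large. ∎

### 4.4 Proof of Proposition 4

Put $\gamma=N^{-10}$. Let $\chi(x)=e^{-|x|/N^7}$ for $|x|\le N^7\log^2N$ and $\chi=0$ otherwise. Set $V=\chi V_0$. Couple $H$ to the model on a torus of side $N^8$ so that their entries agree on $\Omega$.

Let $\Xi$ be the event that the following hold on the torus.

* All blocks have norm at most $3$, so that $\|V_0-\sigma_j\|\le C_0$ with a constant $C_0\ge1$.
* The inequality (20) holds with $\delta=1/(4C_0)$.
* The blocks of $G(E_j+i\sigma_j\gamma)$ at distance more than $N^{11/2}$ have norm at most $e^{-N^{1/5}}$.

By Lemma 6 and Proposition 3, $\Xi$ has overwhelming probability. It does not depend on $|\mathrm{Im}\,z_j|$. We now omit the index $j$.

*Step 1: the deformation meets no pole.* On $\Xi$, consider the operator on the infinite lattice
$$\mathcal L_b=z+i\sigma W-H-bV,\qquad|b|\le2\gamma,\quad\mathrm{Im}\,b\le0 .$$
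Suppose that $\mathcal L_b\psi=f$. Since $\chi$ varies slowly and is cut off where it is negligible,
$$\|(H-E)\chi^{1/2}\psi\|\le o(1)\|\chi^{1/2}\psi\|+\|f\|+Ce^{-(\log N)^2/2}\|1_\Omega\psi\| .$$
Applying (20) to $\chi^{1/2}\psi$ gives
$$\sigma(\psi,V\psi)\ge-C\|f\|^2-Ce^{-(\log N)^2}\|1_\Omega\psi\|^2 .$$
The imaginary part of $(\psi,\mathcal L_b\psi)$ then yields
$$|\mathrm{Im}\,z|\,\|\psi\|^2+\tfrac12\epsilon'\|1_\Omega\psi\|^2\le|(\psi,f)|+\|f\|^2 .$$
So $\mathcal L_b$ is injective. Being a finite rank perturbation of $z-H$, it is invertible, and
$$\|1_\Omega\mathcal L_b^{-1}1_\Omega\|\le C/\epsilon'.\tag{21}$$

*Step 2: the average is almost unchanged.* Let $w_x(b)$ be the Jacobian of $H_{xx}\mapsto H_{xx}+b\chi(x)p(H_{xx})$, multiplied by the ratio of the Gaussian densities at the new and old points. It is entire in $b$. For $\|H_{xx}\|\le3$,
$$w_x(b)=1+b\,d_x+O(N^4|b|^2),\qquad d_x=O(N^2).$$
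Integration by parts gives $\langle d_x\rangle=0$. Therefore
$$\big\langle1_{\|H_{xx}\|\le3}\,|w_x|^2\big\rangle\le1+CN^4\gamma^2 .$$
Since $N^4\gamma^2|\Omega|\to0$, the product $w=\prod_xw_x$ has $L^2$ norm at most $2$ on the event that these blocks have norm at most $3$. Define
$$\mathcal F(b)=\langle1_\Xi\,w(b)\,\Psi(H+bV)\rangle .$$
By (21), $\mathcal F$ is holomorphic in the lower half-disc, continuous up to its boundary, and bounded by a power of $N$.

For real $b$ the change of variables is injective on the blocks of norm at most $3$, and its image contains those of norm at most $5/2$. By the $L^2$ bound on $w$, the image of $\Xi$ has overwhelming probability. Hence $\mathcal F(b)-\langle\Psi\rangle$ is negligible on the real diameter. By the two-constants theorem it is also negligible at $b=-i\gamma$.

*Step 3: the deformed region screens the rest of the lattice.* On the disc $|x|\le N^6$,
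$$\mathcal L_{-i\gamma}=E+i\sigma\gamma-H+i\gamma V',\qquad V'=V_0-\sigma+O(N^{-1}),$$
with $V'$ block diagonal. Extend $V'$ to the torus as $V_0-\sigma$ outside this disc, and call the resulting torus operator $\mathcal L$.

Let $G$ be the torus resolvent at $E+i\sigma\gamma$. For a unit vector $f$, both $\gamma Gf$ and $\gamma G^*f$ have norm at most $1$, and $H-E$ maps them to vectors of norm at most $2\gamma$. So (20) gives $\|\gamma^2GV'G\|\le\delta+o(1)$, and thus $\|(\gamma GV')^2\|\le1/2$. Consequently
$$\mathcal L^{-1}=\sum_{l\ge0}(-i\gamma GV')^lG,\qquad\|\mathcal L^{-1}\|\le C/\gamma .$$

The terms with $l>\log^2N$ are negligible. In the others, each $G$ may be cut off at distance $N^{11/2}$. Hence, for a unit vector $f$ supported in $\mathcal A$, the vector $\mathcal L^{-1}f$ is negligible outside the disc. Its restriction to the disc solves $\mathcal L_{-i\gamma}\psi=f$ up to a negligible error supported in $\Omega$. By (21), the compressions of $\mathcal L_{-i\gamma}^{-1}$ and $\mathcal L^{-1}$ to $\mathcal A$ differ negligibly.

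Finally, $\mathcal L^{-1}$ is Lipschitz in $\mathrm{Im}\,z$ with constant $C\gamma^{-2}$. The values of $\mathcal F(-i\gamma)$ at $z$ and $z'$ therefore differ by at most $C\gamma^{-n-1}|z-z'|$ plus a negligible amount. Together with Step 2 and (19), this proves Proposition 4 and Theorem 1. ∎

## 5 Two-level correlator and conductivity

### 5.1 Summation over the lattice

For two energies an affine deformation of $H$ suffices. We combine it with a random walk expansion, in the spirit of [15, 16], but on squares larger than the diffusion length.

**Lemma 7.** *Under the assumptions of Theorem 2, $T_x$ and $C_x$ continue holomorphically from any chosen pair of half-planes to $|z_j-E_j|<N^{-6}$. There they are bounded by $N^Ce^{-|x|/N^4}$.*

*Proof.* Let $z_j^0=E_j+i\sigma_jN^{-6}$, and let $z$ be one of these points. Tile $\mathbb Z^2$ by squares $B$ of side $R=N^4$. Call $B$ *good* if
$$\|1_BH\|\le N,\qquad\|(1-1_{B^*})HG^{B^*}1_B\|\le N^{-20}.$$
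By (5) and finite range of dependence, any $l$ given squares are all bad with probability at most $N^{-8l}$. In particular, bad clusters are finite.

A *cell* $c$ is a good square or a connected cluster of bad squares. Put $c^*=B^*$ in the first case and $c^*=c$ in the second. Define
$$\mathcal G=\sum_cG^{c^*}1_c,\qquad\mathcal R=\sum_c(1-1_{c^*})HG^{c^*}1_c,$$
so that $(z-H)\mathcal G=1-\mathcal R$. The good part of $\mathcal R$ has norm at most $CN^{-20}$. The bad part has norm at most $CN^7$ and maps into good squares, so its square vanishes.

Let $\zeta$ multiply each cell by a number $\zeta_c$, with $|\zeta_c|\le N$ on good cells and $|\zeta_c|\le1$ on bad ones. The series $\mathcal G\zeta\sum_l(\mathcal R\zeta)^l$ converges, has norm at most $CN^{14}$, and equals $G$ at $\zeta=1$.

Apply this series to $P_y$. For a finite set $X$ of squares, let $F_X$ be the sum, at $\zeta=1$, of the terms whose cells have union exactly $X$. It vanishes unless $X$ contains $y$ and is connected by steps of at most two squares. There are at most $C^l$ such sets of size $l$. The range of $F_X$, and the entries of $H$ on which it depends, lie within distance $3R$ of $X$.

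We obtain $F_X$ by taking the difference between $\zeta_c=1$ and $\zeta_c=0$ for each cell in $X$, with all other $\zeta_c=0$. By the Schwarz lemma a good cell gives a factor $2/N$, and a bad cell a factor $2$. Summing over the possible bad subsets,
$$GP_y=\sum_XF_X,\qquad\langle\|F_X\|^8\rangle^{1/8}\le CN^{14}(4/N)^{|X|}.\tag{22}$$

Insert (22) for both resolvents in $T_x$ or $C_x$. A pair $X,Y$ contributes only if $|X|+|Y|\ge c|x|/R$. For $C_x$ this follows from independence.

Now replace $H$ by $aH+b$, first with real $a,b$. Each average acquires a ratio $w$ of Gaussian densities, involving only the variables near $X\cup Y$. This ratio is holomorphic in $(a,b)$ near $(1,0)$.

Consider one standardized variable. The shift $b$ moves it by $b\beta$, where $\beta=O(\sqrt N)$ on the diagonal and $\beta=0$ elsewhere. Its factor in $w$ has mean $1$, and hence second moment at most $1+C(|a-1|^2+|b\beta|^2)$. It follows that
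$$\langle|w|^2\rangle\le2^{|X|+|Y|}\qquad\text{if }|a-1|,\ |b|\le c/(NR).$$
This bound also shows that bad clusters remain finite for real $a,b$, so the expansion applies to $aH+b$. By (22), the series converges in the whole complex polydisc, with the stated bound.

For real $a,b$ its sum is $a^{-2}$ times the original correlator at $z_j=(z^0_j-b)/a$. The series therefore continues that correlator. These points cover a polydisc about $z^0$ of radius $cN^{-5}|E_1-E_2|$, which is much larger than $N^{-6}$. ∎

By Lemma 7, the sums of $T_x$, $x_1^2T_x$ and $C_x$ converge up to the real axis and may be cut off at $|x|\le N^5$. By Cauchy's estimate, their boundary values differ from their values at $|\mathrm{Im}\,z_j|=N^{-A}$ by $O(N^{C-A})$. We may thus insert (15) with $A$ and $J$ large.

Put $\omega=|E_1-E_2|$. The terms $j\ge4$ of (15), summed over $x$ with weight $1+x_1^2$, contribute $O(N^{-2}\omega^{-25})=O(N^{-7/4})$ to $T$ and to $NC$. It remains to calculate the lower coefficients.

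### 5.2 The first coefficients

Write $\xi=m_1m_2$ and $\Theta=\Theta^{12}$. At leading order, (14) shows that products of loops factorize, that $T_x=\xi\Theta_x$, and that
$$\langle\mathrm{tr}\,P_xG_1P_yG_2P_vG_3\rangle=m_1m_2m_3\sum_w\Theta^{31}_{x-w}\Theta^{12}_{y-w}\Theta^{23}_{v-w}.\tag{23}$$
At the next order,
$$\langle g_x(z_j)\rangle=m_j+\frac\kappa N\mu_j+\cdots,\qquad\mu_j=\frac{m_j^3}{1-m_j^2}(S\Theta^{jj})_{00}.$$

The leading term of $C_x$ comes from the last line of (14). Insert (23) and sum over $x$. Since $m'=-m^2/(1-m^2)$, the result is
$$\frac{1+\kappa^2}{N^2}\,m_1'm_2'\int\frac{d^2p}{(2\pi)^2}\frac{\hat S}{(1-\xi\hat S)^2}.$$
This proves Theorem 2(a). For $\hat S=1$ these one-point and two-point formulas agree with [3], after the change of normalization.

Next write $T=\xi\Theta+\kappa T^1/N+\cdots$. At order $1/N$, (14) and (23) give
$$(m_1^{-1}-m_2S)T^1=\Big[(\mu_2+\xi\mu_1)\delta_0+m_1^2m_2\,\Theta\cdot(S\Theta^{11})+m_1m_2^2\,\Theta^{22}\cdot(S\Theta)\Big]*\Theta,$$
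where the dot is the pointwise product. Using $m_im_jS\Theta^{ij}=\Theta^{ij}-\delta_0$, we find
$$T^1=\Theta*\Theta*Z,\qquad Z_x=\xi\,\Theta_x(\Theta_x^{11}+\Theta_x^{22})\quad(x\ne0).$$
The resolvent identity gives $\sum_xT^1_x=-(\mu_1-\mu_2)/(z_1-z_2)$. We also have
$$\sum_xx_1^2\Theta_x=\frac{\xi s}{(1-\xi)^2},\qquad z_1-z_2=-\frac{(m_1-m_2)(1-\xi)}\xi .$$
Therefore $\mathcal K(z_1,z_2):=N(z_1-z_2)^2\sum_xx_1^2T_x$ satisfies
$$\mathcal K=Ns(m_1-m_2)^2+2\kappa s(m_1-m_2)(\mu_1-\mu_2)+\kappa\frac{(m_1-m_2)^2}{\xi}\sum_xx_1^2\,\Theta_x(\Theta^{11}_x+\Theta^{22}_x)+O(N^{-3/4}).\tag{24}$$

### 5.3 Conductivity

Use $[x_1,G]=iG\dot XG$ and the cyclicity of the trace per site. Then
$$\mathcal K(z_1,z_2)=\big\langle\mathrm{Tr}\,P_0\dot X\,(G(z_1)-G(z_2))\,\dot X\,(G(z_1)-G(z_2))\big\rangle .$$
For $z_1,z_2$ in the upper half-plane, the double Poisson integral of $M$ is consequently
$$-\frac1{4\pi^2}\,\mathrm{Re}\,\big[\mathcal K(z_1,\bar z_2)-\mathcal K(z_1,z_2)\big].\tag{25}$$
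By Lemma 7 this converges uniformly as $z_j\to E_j$. Thus $M$ has a continuous density, given by the boundary value.

The first term of (24) contributes $Ns\rho(E_1)\rho(E_2)$ to (25). The second is bounded. The third is bounded when both energies lie on the same side of the axis.

On opposite sides, $|1-\xi|\asymp\omega$ and $|1-\xi\hat S(p)|\ge c(\omega+|p|^2)$. Since $1-\hat S=s|p|^2/2+O(|p|^4)$,
$$\Theta_x=\frac1{2\pi s}\log\frac1\omega+O(1+|x|).$$
The kernels $\Theta^{jj}$ decay exponentially, uniformly on $I$. Moreover,
$$\sum_xx_1^2\Theta_x^{jj}=\frac s{E_j^2-4},\qquad(m_1-m_2)^2=E_1^2-4+O(\omega).$$
The third term of (24) is thus $(\kappa/\pi)\log(1/\omega)+O(1)$. Hence
$$M(E_1,E_2)=Ns\,\rho(E_1)\rho(E_2)-\frac{\kappa}{4\pi^3}\log\frac1\omega+O(1).$$
Integration over the energy proves Theorem 2(b). ∎

## 6 Concluding remarks

We have shown that the $1/N$-expansion of wide correlators in the two-dimensional orbital model remains valid down to the real axis, for every number of levels and in all three symmetry classes. The argument also indicates why an extended system differs from a single matrix. Producing absorption at rate $\gamma$ by a contour deformation costs an amount of order $N^C\gamma^2$ per site. Because the motion is diffusive, only about $N^C/\gamma$ sites need to absorb. The total cost is small when $\gamma$ is a sufficiently high power of $1/N$. At this resolution perturbation theory still holds on the lattice, whereas for one matrix it has already failed at the level spacing.

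Our results are restricted to Gaussian entries, two dimensions and bulk energies. For three or more levels the separation is fixed. The exponent $1/100$ in Theorem 2 has not been optimized. We say nothing about $\omega\to0$ at fixed $N$, where the logarithm eventually competes with the leading term.
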